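\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Regret Optimality of Sample Average Approximation:\\ A Short Proof by Counting Overshoots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu, Yuan, Zhou and Zhou proved that Sample Average Approximation (SAA) has regret $\mathcal O(\log T/\alpha+1/(\alpha\beta))$ in newsvendor problems with general convex costs, provided that the expected cost is $\alpha$-strongly convex within distance $\beta$ of its minimizer. Their proof rests on uniform convergence of empirical gradients. We give a short proof that uses only Hoeffding's inequality at a single point, a geometric series, and the integral of $1/u$. It counts, for each fixed inventory level, the periods in which SAA overshoots that level. It needs fewer assumptions and gives smaller constants. We also give a short proof of their $\Omega(\log T/\alpha)$ lower bound, with a larger constant, in which the Cauchy--Schwarz inequality replaces the van Trees inequality. As a by-product, we remove a logarithmic factor from their bound for unbounded demand.
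\end{abstract}

\section{Introduction}

A newsvendor chooses a stock level before demand is known and pays for both surplus and shortage. When the demand distribution must be learned from data, the usual policy is Sample Average Approximation (SAA), which in each period minimizes the average cost on the demands observed so far. Its regret is its total expected cost over $T$ periods in excess of the cost of the best fixed decision.

This regret is governed by the curvature of the expected cost near the optimum. Suppose that the curvature is at least $\alpha$ within distance $\beta$ of the optimum. For linear costs, \citet{lin} obtained regret $\mathcal O(\log T/(\alpha\beta))$. The main theorem of \citet[Theorem~1]{lyu} improves this to $\mathcal O(\log T/\alpha+1/(\alpha\beta))$ and covers general convex costs. Their Theorem~2 shows that no policy avoids the term $\log T/\alpha$.

The only proof of the main theorem that we know of is the original one. It studies the true gradient at the SAA solution. Because this point depends on the data, the proof bounds the pseudo-dimension of the class of subgradients and invokes a uniform concentration theorem. It then converts the tail bound into a second-moment bound, separates a good and a bad event in each period, applies Cauchy--Schwarz on the bad event, and splits the horizon at a burn-in time. We show that all of these steps can be dropped if one fixes an inventory level and sums over time first.

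\subsection{Our Contributions}

Table~\ref{tab} compares the available upper bounds and the tools behind them.

\begin{table}[ht]
\centering\small
\caption{Regret bounds for SAA under local strong convexity.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
\hline
 & Cost & Order of regret & Concentration tool\\ \hline
\citet{lin} & Linear & $\log T/(\alpha\beta)$ & Pointwise\\
\citet{chenma} & Linear & $\log T/(\alpha\beta)$ & Pointwise\\
\citet{lyu} & Convex & $\log T/\alpha+1/(\alpha\beta)$ & Uniform, by pseudo-dimension\\
This paper & Convex & $\log T/\alpha+1/(\alpha\beta)$ & Pointwise\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Contribution I: a short proof of the upper bound.}
Theorem~\ref{thm:ub} implies the main theorem of \citet{lyu}, including its explicit constants. We do not need their assumptions that the expected cost is differentiable, that its minimizer is interior, or that the SAA solution has a small empirical subgradient. The proof occupies Section~\ref{sec:proof}.

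\smallskip
\noindent\textbf{Contribution II: a short proof of the lower bound.}
Theorem~\ref{thm:lb} implies their Theorem~2, again including the constant. Our hard densities depend affinely on the optimal order quantity. No Fisher information, smooth prior or trigonometric integral is needed.

\subsection{Related Works}

\textbf{SAA for inventory management.}
\citet{levi} analyzed the sample-based newsvendor by applying Hoeffding's inequality to derivatives of the cost. For linear costs, \citet{lin} wrote the expected regret of one period as an integral of tail probabilities, and \citet{chenma} simplified and extended their analysis. These two papers are the closest to ours in method, and our Eq.~\eqref{eq:count} is the convex-cost version of their formula, summed over time. Their bounds have $\log T$ multiplying $1/(\alpha\beta)$. Summing over time inside the integral is what separates the two.

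\smallskip
\noindent\textbf{Convex M-estimation.}
Locating a one-dimensional empirical minimizer by the sign of the empirical derivative is classical \citep{huber}. The resulting exponential tail bound appears in \citet[Section~2.3.2]{serfling} for quantiles and in \citet[Theorem~1]{ferger} for convex losses. Both authors also sum such tails over the sample size, to study almost sure convergence. Writing regret as gaps times expected numbers of mistakes is standard for bandits \citep{lai}. None of these ingredients is new here. Our observation is that together they give the full theorem of \citet{lyu} in a few lines.

\smallskip
\noindent\textbf{Lower bounds.}
\citet{besbes} and \citet{lyu} use the van Trees inequality. From the latter we take the idea of placing the optimum in a valley of density $\alpha$. \citet{chenma} give a two-point bound for each sample size, but their pair of distributions changes with the sample size, so these bounds cannot simply be added. We average a two-point bound over translates of the pair, in the manner of \citet{ziv}. The two-point bound itself is the Cauchy--Schwarz argument of \citet{brown}. The lower bound corresponding to the term $1/(\alpha\beta)$ is due to \citet{lin}, and we do not reprove it.

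\subsection{Organization}
Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds and are independent of each other. Section~\ref{sec:ext} gives three extensions, and Section~\ref{sec:conc} concludes.

\section{Problem Formulations}\label{sec:form}

Let $\X\subset\mathbb R$ be a compact interval of length $\Delta>0$. Decision $x\in\X$ costs $c(x,d)$ when demand is $d$. The expected cost $C(x)=\E[c(x,D)]$ is finite, and $x^*$ denotes a minimizer of $C$ on $\X$. In period $t$, a policy $\pi$ has seen independent samples $d_1,\dots,d_t$ from the distribution $F$ of $D$ and chooses $x_t^\pi\in\X$, possibly at random. Its regret is
\[
\Reg^\pi(F,T)=\sum_{t=1}^T\E\big[C(x_t^\pi)-C(x^*)\big].
\]
SAA chooses any minimizer $\hat x_t$ over $\X$ of $\hat C_t(x)=\frac1t\sum_{i=1}^t c(x,d_i)$. All functions and selections are taken to be measurable.

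\begin{definition}[Local strong convexity]
The function $C$ is \emph{$(\alpha,\beta)$-locally strongly convex}, where $\alpha,\beta>0$, if $C(x)-\alpha x^2/2$ is convex on $\X\cap[x^*-\beta,x^*+\beta]$.
\end{definition}

Global strong convexity is the case $\beta=\Delta$. Decisions are one-dimensional throughout, as they are in Section~3 of \citet{lyu}, where their main theorem is stated and proved.

\section{Upper Bound of SAA Method}\label{sec:ub}

We keep two of the three parts of Assumption~1 of \citet{lyu}.

\begin{assumption}\label{ass}
There is $B>0$ such that, for every $d$, the function $c(\cdot,d)$ is convex and has at each $x\in\X$ a subgradient $c'(x,d)\in[-B,B]$.
\end{assumption}

Put $g(z)=\E[c'(z,D)]$ and $\hat g_t(z)=\frac1t\sum_{i=1}^t c'(z,d_i)$. Averaging the subgradient inequality shows that these are subgradients at $z$ of $C$ and $\hat C_t$, respectively. In particular, $C$ is convex and Lipschitz, $C(y)-C(x)=\int_x^y g(z)\dd z$, and $g(z)(z-x^*)\ge0$.

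\begin{theorem}\label{thm:ub}
Suppose that Assumption~\ref{ass} holds and that $C$ is $(\alpha,\beta)$-locally strongly convex. Then for every $T\ge1$,
\[
\Reg^{\mathrm{SAA}}(F,T)\le 2B\Delta+\frac{2B^2\Delta}{\alpha\beta}+\frac{4B^2\ln T}{\alpha}.
\]
\end{theorem}

\begin{remark}[Comparison of constants]
The bound of \citet{lyu} is $K_1+K_2/(\alpha\beta)+K_3\ln T/\alpha$. Their constants satisfy
\[
K_1=2\Delta\sqrt{K_4},\qquad K_2\ge 32\sqrt2\,C_0B\Delta\sqrt{K_4},\qquad K_3=2K_4,\qquad K_4\ge2B^2,
\]
where $C_0\ge1$ is the constant of their uniform concentration inequality. (The value they supply is about $58$. A single random sign shows that no value below $1$ is valid.) Hence $K_1\ge2B\Delta$, $K_2\ge2B^2\Delta$ and $K_3\ge4B^2$, so Theorem~\ref{thm:ub} implies their bound term by term.
\end{remark}

\subsection{Main Idea of Regret Analysis: Counting Overshoots}

Say that SAA \emph{overshoots} level $z$ in period $t$ if $z$ lies strictly between $x^*$ and $\hat x_t$. The level may be on either side of $x^*$. Each overshoot of $z$ costs $|g(z)|\dd z$. It can happen only if the sample mean $\hat g_t(z)$ fails to have the sign of its expectation $g(z)$, and the expected number of such failures over all time is at most $2B^2/g(z)^2$. So level $z$ costs at most $2B^2\dd z/|g(z)|$ in total. Integrating over the levels within $\beta$ of $x^*$ gives $\log T/\alpha$, and integrating over the others gives $1/(\alpha\beta)$. Since $z$ does not depend on the data, uniform convergence plays no role.

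\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:proof}

We use the inequality of \citet{hoeffding}: if $\bar Y$ is the mean of $t$ independent random variables in $[-B,B]$, then $\P[\bar Y\le\E\bar Y-u]\le e^{-tu^2/(2B^2)}$ for all $u\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $N(z)$ be the number of periods $t\le T$ in which SAA overshoots $z$. The excess cost $C(\hat x_t)-C(x^*)$ is the integral of $|g|$ over the levels between $x^*$ and $\hat x_t$. Summing over $t$ and taking expectations,
\begin{equation}\label{eq:count}
\Reg^{\mathrm{SAA}}(F,T)=\int_\X|g(z)|\;\E[N(z)]\dd z.
\end{equation}

\noindent\textbf{Sum over time.}
If $x^*<z<\hat x_t$, then $0\ge\hat C_t(\hat x_t)-\hat C_t(z)\ge\hat g_t(z)(\hat x_t-z)$, so $\hat g_t(z)\le0$. Since $\hat g_t(z)$ has mean $g(z)\ge0$, Hoeffding's inequality bounds the probability of this by $e^{-tg(z)^2/(2B^2)}$. The case $z<x^*$ is symmetric. As $\sum_{t\ge1}e^{-at}=1/(e^a-1)\le1/a$ for $a>0$,
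\begin{equation}\label{eq:N}
\E[N(z)]\le\frac{2B^2}{g(z)^2}\qquad\text{whenever }g(z)\ne0.
\end{equation}

\noindent\textbf{Integrate over levels.}
For $z>x^*$ and $y=\min\{z,x^*+\beta\}$, local strong convexity and the optimality of $x^*$ give $g(z)\ge C'_-(y)\ge C'_+(x^*)+\alpha(y-x^*)\ge\alpha(y-x^*)$, where $C'_\pm$ are the one-sided derivatives. By symmetry, $|g(z)|\ge\alpha\min\{|z-x^*|,\beta\}$ on all of $\X$. So Eq.~\eqref{eq:N} gives, for $z\neq x^*$,
\[
|g(z)|\;\E[N(z)]\le\frac{2B^2}{\alpha\beta}+\frac{2B^2}{\alpha|z-x^*|}.
\]
Use this in Eq.~\eqref{eq:count} where $|z-x^*|>\Delta/T$, and use the trivial bound $BT$ elsewhere:
\[
\Reg^{\mathrm{SAA}}(F,T)\le\frac{2\Delta}{T}\cdot BT+\frac{2B^2\Delta}{\alpha\beta}+2\int_{\Delta/T}^{\Delta}\frac{2B^2}{\alpha u}\dd u
=2B\Delta+\frac{2B^2\Delta}{\alpha\beta}+\frac{4B^2\ln T}{\alpha}.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:lb}

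Consider the linear cost $c(x,d)=h(x-d)^++b(d-x)^+$ with $h,b>0$, and put $\rho=b/(h+b)$. With the subgradient $c'(z,d)=h-(h+b)\I[d>z]$, Assumption~\ref{ass} holds for $B=\max\{h,b\}$, and $g(z)=(h+b)(F(z)-\rho)$.

Let $\X\supseteq[0,1]$, and let $\mathcal F_\alpha$ be the set of distributions on $[0,1]$ whose density is continuous and at least $\alpha$ there. For these distributions, $C$ is $(h+b)\alpha$-strongly convex on $[0,1]$.

\begin{theorem}\label{thm:lb}
Let $0<\alpha\le\min\{1/2,2\rho,2(1-\rho)\}$ and $T\ge\alpha^{-3}$. With $w=\min\{\rho(1-\rho),1/36\}$,
\[
\inf_\pi\sup_{F\in\mathcal F_\alpha}\Reg^\pi(F,T)\ge\frac{(h+b)w}{384}\cdot\frac{\ln T}{\alpha}.
\]
\end{theorem}

The constant in Theorem~2 of \citet{lyu} is $(h+b)\min\{\rho(1-\rho),1/100\}/(48\pi^2)$. It is smaller than ours, because $48\pi^2>384$.

\subsection{Main Idea and Hard Instances}

We start with the constant density $\alpha$ and put the remaining mass in two bumps, one on each side of an interval $J$. Moving mass $\alpha\delta$ from one bump to the other moves the optimum by $\delta$. With $t$ samples, this cannot be detected reliably when $\delta$ is of order $1/(\alpha\sqrt t)$, so period $t$ costs order $\alpha\delta^2=1/(\alpha t)$. Averaging over the position of the optimum lets us add these costs over $t$.

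Precisely, let $\ell=5\rho/6$ and $J=[\ell,\ell+1/6]$. Take any continuous probability densities $\varphi$ and $\psi$ on $\mathbb R$ that vanish outside $[0,\ell]$ and $[\ell+1/6,1]$, respectively. For $\theta\in J$, define on $[0,1]$
\[
f_\theta=\alpha+p_\theta\varphi+q_\theta\psi,\qquad p_\theta=\rho-\alpha\theta,\qquad q_\theta=1-\rho-\alpha(1-\theta).
\]
We write $F_\theta$, $C_\theta$ and $\E_\theta$ for the corresponding distribution function, expected cost and expectation.

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
\textbf{Properties of the instances.}
Since $\alpha\le1/2$ and $\alpha\le2\rho$, we have $\alpha\theta\le\alpha\ell+\alpha/6\le5\rho/12+\rho/3=3\rho/4$. Thus $p_\theta\ge\rho/4$. In the same way, $1-\theta\le5(1-\rho)/6+1/6$ gives $q_\theta\ge(1-\rho)/4$. As $\alpha+p_\theta+q_\theta=1$, it follows that $F_\theta\in\mathcal F_\alpha$. Moreover $F_\theta(\theta)=\alpha\theta+p_\theta=\rho$, so $\theta$ is the optimum and
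\begin{equation}\label{eq:quad}
C_\theta(x)-C_\theta(\theta)\ge\tfrac12(h+b)\alpha(x-\theta)^2\qquad\text{for }x\in[0,1].
\end{equation}
If $\theta$ and $\theta'=\theta+\delta$ lie in $J$, then $f_\theta-f_{\theta'}=\alpha\delta(\varphi-\psi)$. The bumps have disjoint supports, so
\begin{equation}\label{eq:chi}
\int_0^1\frac{f_\theta^2}{f_{\theta'}}-1=\int_0^1\frac{(f_\theta-f_{\theta'})^2}{f_{\theta'}}
\le\alpha^2\delta^2\Big(\frac1{p_{\theta'}}+\frac1{q_{\theta'}}\Big)\le\frac{4\alpha^2\delta^2}{w}.
\end{equation}

\noindent\textbf{One period.}
Fix a policy. We may assume that its decisions $x_t$ lie in $[0,1]$, since projecting onto $[0,1]$ never increases the cost. Put
\[
r_t(\theta)=\E_\theta[(x_t-\theta)^2],\qquad m_t=\max\{t,\alpha^{-2}\},\qquad \delta=\frac{\sqrt w}{2\alpha\sqrt{m_t}}\le\frac1{12}.
\]
Let $\theta$ lie in the left half of $J$, so that $\theta'=\theta+\delta\in J$. By Eq.~\eqref{eq:chi}, the likelihood ratio $L=\prod_{i=1}^t f_\theta(d_i)/f_{\theta'}(d_i)$ satisfies $\E_{\theta'}[L^2]\le(1+1/t)^t\le3$. Any randomization used by the policy has the same law under both parameters. Two applications of Cauchy--Schwarz therefore give
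\[
\delta=\E_\theta[x_t-\theta]+\E_{\theta'}[L\,(\theta'-x_t)]
\le\sqrt{r_t(\theta)}+\sqrt{3r_t(\theta')}\le2\sqrt{r_t(\theta)+r_t(\theta+\delta)}.
\]
Square this and integrate over the left half of $J$, which has length $1/12$. We get $\delta^2/12\le8\int_J r_t$. Hence the average of $r_t$ over $J$ is $6\int_Jr_t\ge\delta^2/16=w/(64\alpha^2m_t)$.

\smallskip
\noindent\textbf{All periods.}
The supremum over $\theta\in J$ is at least the average, so Eq.~\eqref{eq:quad} yields
\[
\sup_{\theta\in J}\Reg^\pi(F_\theta,T)\ge\frac{(h+b)w}{128\alpha}\sum_{t=1}^T\frac1{m_t}.
\]
Finally, $\sum_{t=1}^T1/m_t\ge\int_{\alpha^{-2}}^{T}\mathrm{d}s/s=\ln(\alpha^2T)\ge\frac13\ln T$, because $T\ge\alpha^{-3}$.
\end{proof}

\section{Extension and Discussion}\label{sec:ext}

\subsection{General Convexity}
Eqs.~\eqref{eq:count} and~\eqref{eq:N} use only Assumption~\ref{ass}. The integrand in Eq.~\eqref{eq:count} vanishes where $g(z)=0$, and elsewhere it is at most $\min\{T|g(z)|,2B^2/|g(z)|\}\le B\sqrt{2T}$. So $\Reg^{\mathrm{SAA}}(F,T)\le B\Delta\sqrt{2T}$ without any curvature condition, which is the familiar $\mathcal O(\sqrt T)$ rate.

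\subsection{Inexact SAA Solutions}
The argument of \citet{lyu} also applies to decisions $x_t\in\X$ that merely satisfy $|\hat g_t(x_t)|\le C_1/\sqrt t$. So does ours. Since $\hat g_t$ is nondecreasing, $x^*<z<x_t$ implies $\hat g_t(z)\le C_1/\sqrt t$, and symmetrically for $z<x^*$. Apply Hoeffding's inequality and bound the sum over $t$ by an integral. For $g(z)\neq0$ this gives
\[
\E[N(z)]\le\int_0^\infty\exp\Big(-\frac{[(\sqrt s\,|g(z)|-C_1)^+]^2}{2B^2}\Big)\dd s=\frac{V}{g(z)^2},
\qquad V=C_1^2+\sqrt{2\pi}BC_1+2B^2.
\]
The rest of the proof is unchanged, and the regret is at most $2B\Delta+V\Delta/(\alpha\beta)+2V\ln T/\alpha$.

\subsection{Relaxation of the Boundedness Assumption}
For linear costs, unbounded demand and $\alpha<1$, the e-companion of \citet{lyu} gives a separate proof of a bound of order $\frac{\log T}{\alpha}+\frac1{\alpha\beta}\log\frac1{\alpha\beta}$. Counting overshoots removes the second logarithm. We treat high levels by Chebyshev's inequality, following \citet{chenma}.

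\begin{proposition}
Consider the linear cost on $\X=[0,\infty)$, with $D\ge0$ and $\E[D]\le\mu$ for some $\mu>0$. Suppose that $C$ is $(\alpha,\beta)$-locally strongly convex. With $B=\max\{h,b\}$ and $M=2\mu(h+b)/h$,
\[
\Reg^{\mathrm{SAA}}(F,T)\le2BM+\frac{2B^2M}{\alpha\beta}+\frac{4B^2\ln T}{\alpha}+(h+b)M(1+\ln T).
\]
\end{proposition}

\begin{proof}
The proofs of Eqs.~\eqref{eq:count} and~\eqref{eq:N} do not use that $\X$ is bounded. For $z\ge M$, Markov's inequality gives $g(z)=h-(h+b)\P[D>z]\ge h/2$, so $x^*\le M$. Integrating over $[0,M]$ as in Section~\ref{sec:proof}, with $M$ in place of $\Delta$, gives the first three terms.

For $z>M$, Chebyshev's inequality gives $\P[\hat g_t(z)\le0]\le(h+b)^2\P[D>z]/(t\,g(z)^2)$. Hence
\[
g(z)\,\E[N(z)]\le\frac{2(h+b)^2}{h}\,\P[D>z]\,(1+\ln T).
\]
Since $\int_0^\infty\P[D>z]\dd z\le\mu$, integrating over $z>M$ gives the last term.
\end{proof}

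\section{Conclusion}\label{sec:conc}

Over the whole horizon, SAA overshoots a level $z$ at most $2B^2/g(z)^2$ times in expectation. Integrating this one estimate gives the upper bound of \citet{lyu}, and an averaged two-point inequality gives their lower bound. The counting argument relies on the order of the real line. We leave open whether it has an equally short counterpart for multi-dimensional decisions.

\end{document}
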